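# Fingerprints for Highly Similar Streams by Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bachrach and Porat on fingerprinting similar sets. If two sets have Jaccard similarity at least $t\ge\frac12$, this similarity can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta$, from fingerprints of $O(\log\frac1\delta\cdot\frac{(1-t)^2}{\epsilon^2}\log\frac1{1-t})$ bits. As in the original, each stream lists its elements once, and the shared hash functions, which need only be 4-wise independent, are not counted in the size. The time is $O(1)$ per element, plus a one-time cost depending only on $t,\epsilon,\delta$. The original proof samples the elements. We instead round the counters of an ordinary $F_2$ sketch, so the sets need not agree on a sampling rate and the analysis reduces to two short variance computations. The size bound holds in the worst case, with no additional term for the size of the set.

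## 1. Introduction

A fingerprint is a short summary of a data set that can later be compared with the summaries of other sets. In tasks such as near duplicate detection, the quantity of interest is the Jaccard similarity $J(A,B)=|A\cap B|/|A\cup B|$, and precision matters only when it is close to 1. Bachrach and Porat [3, Theorem 4 and abstract] showed how to profit from this. Under the promise $J(A,B)>t$, the usual factor $1/\epsilon^2$ in the fingerprint size can be replaced by $\frac{(1-t)^2}{\epsilon^2}\log\frac1{1-t}$.

A standard sketch already achieves the right number of counters, $O((1-t)^2/\epsilon^2)$. The difficulty is to spend only $O(\log\frac1{1-t})$ bits on each. In [3] the counters are kept small by sampling the elements, and most of the proof deals with the consequences. Two sets must use the same sampling rate, so each is sketched at two rates that depend on its size. The sketch must be analyzed afresh under sampling, which takes six lemmas and a case distinction. Finally, the length of the fingerprint needs a tail bound.

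In this paper we leave the sketch unchanged and drop the low-order bits of its counters by unbiased rounding. Squaring a rounded number would introduce a bias, so we round twice, independently, and multiply the results. This is unbiased *even if the two sets round to different grids*. Each set can therefore fit a grid to its own counters after its stream ends, which also makes the size bound deterministic.

**Preliminaries and Paper Outline:** A stream lists the elements of a nonempty subset $A$ of a finite universe $U$, once each and in any order. We write $v_A\in\{0,1\}^U$ for its characteristic vector. Throughout, $\frac12\le t<1$ and
$$s=1-t .$$
Sets are *$t$-similar* if $J(A,B)\ge t$. Norms are Euclidean, logarithms are binary, and $[k]=\{1,\dots,k\}$.

We work in the model of [3]. Hash functions are drawn independently of the data, are shared by all sets, and are not charged to the fingerprint. Arithmetic on counters and evaluation of a pairwise or 4-wise independent hash take constant time.

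Section 3 expresses the Jaccard similarity through a normalized distance, and shows that hashing preserves this distance. Section 4 shows that rounding preserves it too, and concludes with the main result, Theorem 1.

## 2. Related Work

The sketch we start from is the bucketed form [4, 12] of the $F_2$ sketch of Alon, Matias and Szegedy [2]. Lemma 2 is its standard analysis, and the use of medians also follows [2]. Composing it with a second sketch to gain speed is a familiar device; see for example [5]. The idea of reducing high Jaccard similarity to $F_2$ estimation is from [3], but we use none of that paper's lemmas.¹ Figure 1 compares the two arguments.

| | Bachrach and Porat [3] | This paper |
|---|---|---|
| Counters shortened by | sampling elements | rounding counters |
| Common scale for both sets | required | not required |
| Set size known in advance | required | not required |
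| Size bound | probabilistic | worst case |
| Set size stored in addition | yes | no |

Figure 1: Two proofs of the fingerprint bound

The rounding tools come from the compression of Euclidean vectors. Alon and Klartag [1] project vectors, round them at random, encode the resulting small integers and store the norms separately. Our block fingerprint follows this plan. Two independent roundings are used to estimate squared distances by Jacques and Cambareri [8], on a fixed common grid, and by Indyk and Wagner [7], who encode a whole point set jointly. The device is also known as double sampling [14]. Jayaram and Woodruff [9] round linear sketches for moment estimation, with a number of bits per counter that depends on the accuracy and on the dimension. Our contribution is to observe that double rounding, on a grid scaled to the similarity promise, can replace the sampling argument of [3] altogether.

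A different line of work compresses min-wise samples. It includes $b$-bit minwise hashing [10], Odd Sketches [11] and MaxLogHash [13]. These methods are also effective at high similarity, but their analyses rely on idealized or min-wise hashing rather than 4-wise independence.

¹ The proof of Lemma 6 in [3] uses $|A\triangle B|>(1-t)|A\cup B|$, whereas similarity gives the reverse inequality. For the Jaccard estimate an additive error bound is enough, and our Lemma 4 is of that kind.

## 3. Jaccard Similarity Using Normalized Distances

For real vectors $u,v$, not both zero, define the *normalized distance*
$$\rho(u,v)=\frac{\|u-v\|^2}{\|u\|^2+\|v\|^2}.$$
Let $\phi(x)=\frac{1-x}{1+x}$.

**Lemma 1** (From distance to similarity). *If $A,B$ are $t$-similar, then $\rho(v_A,v_B)\le\frac23s$. If moreover $|r-\rho(v_A,v_B)|\le\epsilon/4$, then $\phi(\max(r,0))$ is within a factor $1\pm\epsilon$ of $J=J(A,B)$.*

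*Proof.* Since $J\ge t\ge\frac12$,
$$\rho(v_A,v_B)=\frac{|A\cup B|-|A\cap B|}{|A\cup B|+|A\cap B|}=\phi(J)\le\tfrac23s .$$
The map $\phi$ is its own inverse, and $|\phi'|\le2$ on $[0,\infty)$. Hence $|\phi(\max(r,0))-J|\le\epsilon/2\le\epsilon J$. □

**Definition 1** (Counter sketch). Let $V$ be a finite index set. Independently draw a pairwise independent hash $h_1:V\to[k]$ and a 4-wise independent hash $h_2:V\to\{-1,+1\}$, both with uniform values. The *sketch with $k$ counters* is the linear map $L:\mathbb R^V\to\mathbb R^k$ given by
$$(Lu)_i=\sum_{x:\,h_1(x)=i}h_2(x)\,u_x .$$

**Lemma 2** (Accuracy of hashing). *Let $u,v$ be vectors, not both zero, and let $0<\eta\le\frac13$. With probability at least $1-\frac6{k\eta^2}$,*
$$|\rho(Lu,Lv)-\rho(u,v)|\le3\eta\,\rho(u,v).$$

*Proof.* For any vector $z$,
$$\|Lz\|^2-\|z\|^2=2\sum_{x<y}\mathbf 1[h_1(x)=h_1(y)]\;h_2(x)h_2(y)\,z_xz_y .$$
By 4-wise independence, the product of two distinct terms of this sum has mean zero. The right side thus has second moment $\frac4k\sum_{x<y}z_x^2z_y^2\le\frac2k\|z\|^4$. By Chebyshev's inequality, $\|Lz\|^2$ is within a factor $1\pm\eta$ of $\|z\|^2$, except with probability at most $\frac2{k\eta^2}$.

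Apply this to $z=u$, $v$ and $u-v$. When all three estimates hold, $\rho$ changes by a factor between $\frac{1-\eta}{1+\eta}\ge1-3\eta$ and $\frac{1+\eta}{1-\eta}\le1+3\eta$. □

## 4. Fingerprints for Small Normalized Distances

We first compress a vector of $k$ integer counters into a *block* of $O(k\log\frac1s)$ bits. The fingerprint of a set will consist of $O(\log\frac1\delta)$ blocks.

### 4.1. Rounded Block Fingerprint

Let $\xi_1,\dots,\xi_k,\xi'_1,\dots,\xi'_k$ be shared *offsets*, uniform in $[0,1)$ and 4-wise independent.² Rounding with an offset is unbiased: $E\lfloor x+\xi_i\rfloor=x$ for every real $x$.

**Definition 2** (Block fingerprint). For a nonzero $a\in\mathbb Z^k$, let $\Delta_a=2^{e_a}$, with $e_a\in\mathbb Z$, be the largest power of two satisfying
$$\Delta_a^2\le s\|a\|^2/k .$$
The block of $a$ is $(y_a,\ y'_a,\ m_a,\ e_a\bmod5)$, where
$$y_{a,i}=\lfloor a_i/\Delta_a+\xi_i\rfloor,\qquad y'_{a,i}=\lfloor a_i/\Delta_a+\xi'_i\rfloor,\qquad m_a=\lceil\|a\|^2/\Delta_a^2\rceil .$$
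The block of the zero vector is a special symbol.

**Definition 3** (Distance estimator). Given the blocks of $a$ and $b$, let $c\in\{-2,\dots,2\}$ be congruent to $e_a-e_b$ modulo 5, and put
$$\hat\rho=\frac{\langle\,2^cy_a-y_b,\ 2^cy'_a-y'_b\,\rangle}{4^cm_a+m_b}.$$
If either block is the special symbol, put $\hat\rho=0$.

**Lemma 3** (Block size). *Every block can be stored in $O(k\log\frac1s)$ bits.*

*Proof.* Maximality of $\Delta_a$ gives $\|a/\Delta_a\|^2<4k/s$. So $m_a$ takes $O(\log\frac ks)$ bits, and by Cauchy–Schwarz the entries of $y_a,y'_a$ have average absolute value at most $1+2/\sqrt s$. Store each entry $y$ as a sign followed by the Elias $\gamma$ code [6] of $1+|y|$, using at most $2\log(1+|y|)+2$ bits. By concavity of the logarithm, the $2k$ entries take at most $2k\,(2\log(2+2/\sqrt s)+2)$ bits. The claim follows because $s\le\frac12$. □

**Lemma 4** (Accuracy of rounding). *Let $a,b\in\mathbb Z^k$ satisfy $\rho(a,b)\le s$, and let $\eta\ge1/k$. With probability at least $1-\frac8{k\eta^2}$ over the offsets,*
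$$|\hat\rho-\rho(a,b)|\le2\eta s .$$

*Proof.* Put $z=a-b$ and $n=\|a\|^2+\|b\|^2$, so that
$$\|z\|^2\le sn,\qquad \Delta_a^2+\Delta_b^2\le sn/k .$$
Here both vectors are nonzero, as otherwise $\rho(a,b)=1$. From $(\|a\|-\|b\|)^2\le\|z\|^2\le n/2$ we get $n\le4\|a\|\|b\|$, so the two norms are within a factor 4 of each other. Hence $|e_a-e_b|\le2$ and $c=e_a-e_b$. Multiplying the numerator and denominator of $\hat\rho$ by $\Delta_b^2$ gives $\hat\rho=\langle Z,Z'\rangle/N$, where
$$Z=\Delta_ay_a-\Delta_by_b,\qquad Z'=\Delta_ay'_a-\Delta_by'_b,\qquad N=\Delta_a^2m_a+\Delta_b^2m_b .$$

The coordinate $Z_i$ depends only on $\xi_i$, has mean $z_i$, and lies within $\Delta_a+\Delta_b$ of it. Its variance is therefore at most $\sigma^2:=2sn/k$. Since $Z'_i$ is an independent copy of $Z_i$, the product $Z_iZ'_i$ has mean $z_i^2$ and variance at most $(z_i^2+\sigma^2)^2-z_i^4$. The $k$ products are pairwise independent, so
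$$E\langle Z,Z'\rangle=\|z\|^2,\qquad \operatorname{Var}\langle Z,Z'\rangle\le2\sigma^2\|z\|^2+k\sigma^4\le\frac{8s^2n^2}k .$$
By Chebyshev's inequality, $\langle Z,Z'\rangle$ is within $\eta sn$ of $\|z\|^2$ with the stated probability. In that case, as $n\le N\le n+sn/k$,
$$|\hat\rho-\rho(a,b)|\le\frac{\eta sn}N+\rho(a,b)\,\frac{N-n}N\le\eta s+\frac{s^2}k\le2\eta s .\qquad\square$$

² No real numbers need be stored. As $a_i$ is an integer, only the first $\max(e_a,0)$ binary digits of an offset affect the block. In our application $\Delta_a\le\|a\|\le|U|$, so one 4-wise independent hash with $\lceil\log|U|\rceil$-bit values supplies all $2k$ offsets.

### 4.2. The Full Fingerprint

**Theorem 1** (Fingerprint for similar streams). *Let $\frac12\le t<1$, $\epsilon>0$ and $0<\delta\le\frac12$, and put $M=(1-t)^2/\epsilon^2$. Using shared pairwise and 4-wise independent hashes, every set can be given a fingerprint of*
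$$O\!\left(\log\frac1\delta\cdot\frac{(1-t)^2}{\epsilon^2}\,\log\frac1{1-t}\right)$$
*bits in the worst case, such that for any fixed $t$-similar sets $A,B$, their fingerprints yield an estimate within a factor $1\pm\epsilon$ of $J(A,B)$ with probability at least $1-\delta$.*

*The fingerprint can be computed in one pass, without knowing the size of the set, in either of two ways:*

1. *in $O(1)$ time per element, with $O(M/\delta)$ working counters and a one-time cost of $O(\frac M\delta\log\frac1\delta)$;*
2. *in $O(\log\frac1\delta)$ time per element, with $O(M\log\frac1\delta)$ working counters and a one-time cost of the same order.*

*Proof.* If $\epsilon\ge s$, store nothing and answer $t$, which is correct because $(1-s)J\le t\le J$. Otherwise let $\eta=\frac\epsilon{32s}<\frac1{32}$. Take the least powers of two $k,K$ and the least odd integer $w$ such that
$$k\ge\frac{224}{\eta^2},\qquad K\ge\frac{12}{\delta\eta^2},\qquad w\ge\log\frac2\delta .$$
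Independently draw a sketch $L_0:\mathbb R^U\to\mathbb R^K$, sketches $L_1,\dots,L_w:\mathbb R^K\to\mathbb R^k$, and $w$ families of offsets. The fingerprint of $A$ consists of the blocks of the vectors $L_jL_0v_A$, $j\in[w]$, each with its own offsets. Given two fingerprints, let $r$ be the median of the $w$ distance estimates and output $\phi(\max(r,0))$.

*Size.* By Lemma 3 the fingerprint has $O(wk\log\frac1s)$ bits, and $k=O(M)$.

*Accuracy.* Let $\rho_0=\rho(v_A,v_B)$ and $\rho_1=\rho(L_0v_A,L_0v_B)$. By Lemma 2, $|\rho_1-\rho_0|\le3\eta\rho_0$ with probability at least $1-\delta/2$. Fix such an $L_0$. The $w$ distance estimates are now independent.

Consider block $j$, and let $\rho_2=\rho(L_jL_0v_A,L_jL_0v_B)$. By Lemma 2 again, $|\rho_2-\rho_1|\le3\eta\rho_1$ except with probability at most $\frac6{224}$. When this holds, $\rho_0,\rho_1,\rho_2$ are all at most $(1+3\eta)^2\cdot\frac23s\le s$, so Lemma 4 applies. Thus, except with probability at most $\frac{6+8}{224}=\frac1{16}$, the estimate from this block satisfies
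$$|\hat\rho-\rho_0|\le2\eta s+3\eta s+3\eta s=\epsilon/4 .$$
The median violates this bound only if more than half the estimates do. A union bound over subsets of $[w]$ shows that this has probability at most $2^w16^{-w/2}\le\delta/2$. Lemma 1 now gives the required accuracy.

*Time.* For the first method, maintain $L_0v_A$, of which each element changes one counter. When the stream ends, apply $L_1,\dots,L_w$ and round, in time $O(w(K+k))$. For the second, maintain the $w$ vectors $L_jL_0v_A$ directly. Each element changes one counter in each vector, and the final rounding takes time $O(wk)$. □

For constant $\delta$ the two methods have the same costs. For general $\delta$, the second matches the construction of [3], which spends constant time per element on each of its $O(\log\frac1\delta)$ blocks. The sketch $L_0$ is there only for the first method, which makes the time per element independent of $\delta$.

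## 5. Conclusions

The fingerprint bound for $t$-similar streams, $t\ge\frac12$, follows from two facts: hashing into $O((1-t)^2/\epsilon^2)$ counters preserves a small normalized distance, and so does rounding those counters twice. The factor $\log\frac1{1-t}$ has a simple meaning in this proof. The grid is finer than a typical counter by a factor of about $1/\sqrt{1-t}$, so only the leading $O(\log\frac1{1-t})$ bits are kept on average.

The size bound concerns the stored fingerprint, and our counters have full precision while the stream is being read. It would be interesting to find an equally short argument in which the working memory is as small as the fingerprint.

## References

[1] Alon, N., Klartag, B., 2017. Optimal compression of approximate inner products and dimension reduction. In: FOCS. arXiv:1610.00239.

[2] Alon, N., Matias, Y., Szegedy, M., 1999. The space complexity of approximating the frequency moments. J. Computer and System Sciences 58 (1), 137–147.

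[3] Bachrach, Y., Porat, E., 2015. Fingerprints for highly similar streams. Information and Computation 244, 113–121.

[4] Charikar, M., Chen, K., Farach-Colton, M., 2002. Finding frequent items in data streams. In: ICALP.

[5] Clarkson, K. L., Woodruff, D. P., 2013. Low rank approximation and regression in input sparsity time. In: STOC.

[6] Elias, P., 1975. Universal codeword sets and representations of the integers. IEEE Transactions on Information Theory 21 (2), 194–203.

[7] Indyk, P., Wagner, T., 2021. Optimal (Euclidean) metric compression. arXiv:2110.03152.

[8] Jacques, L., Cambareri, V., 2016. Time for dithering: fast and quantized random embeddings via the restricted isometry property. arXiv:1607.00816.

[9] Jayaram, R., Woodruff, D. P., 2019. Towards optimal moment estimation in streaming and distributed models. arXiv:1907.05816.

[10] Li, P., König, A. C., 2010. b-Bit minwise hashing. In: WWW, pp. 671–680.

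[11] Mitzenmacher, M., Pagh, R., Pham, N., 2014. Efficient estimation for high similarities using Odd Sketches. In: WWW.

[12] Thorup, M., Zhang, Y., 2004. Tabulation based 4-universal hashing with applications to second moment estimation. In: SODA, pp. 615–624.

[13] Wang, P., Qi, Y., Zhang, Y., Zhai, Q., Wang, C., Lui, J. C. S., Guan, X., 2019. A memory-efficient sketch method for estimating high similarities in streaming sets. In: KDD. arXiv:1905.08977.

[14] Zhang, H., Li, J., Kara, K., Alistarh, D., Liu, J., Zhang, C., 2017. ZipML: training linear models with end-to-end low precision, and a little bit of deep learning. In: ICML.
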